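# PRICING FAIRLY WITHOUT HINDSIGHT: AN EXACT REGRET FRONTIER FOR GROUP-AVERAGE FAIRNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cost of equalizing group-average prices can be measured by the best fair price path in hindsight. We determine how closely an online seller can approach this path under contextual linear demand. We assume stable group shares, a well-conditioned design, and a wide enough price interval. The results cover any number of groups at zero tolerance and two well-separated groups at positive tolerance. Write $sHT$ for a policy's largest leading-order regret against the fair path under stationary contexts, and $vHT$ for the same quantity under arbitrary exogenous contexts. Here $T$ is the horizon and $H$ is an explicit constant of the instance. Every asymptotically fair policy, even with known demand, satisfies
$$\lambda s+(1-\lambda)v\ \ge\ (1-\lambda^3)/3\qquad\text{for all }\lambda\in[0,1].$$
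These inequalities describe the attainable region exactly. We reach its whole frontier with policies that know the horizon and the group shares, learn demand from random shocks, and end fair on every path for large $T$. The minimax regret is therefore $HT/3$ to leading order, and requiring sublinear regret in all stationary markets triples it.

## 1 INTRODUCTION

A seller who promises equal average prices to several groups must start correcting prices before knowing how much correction is needed. If one group's early customers have features that call for high prices, its later customers may reverse the imbalance for free. Correcting early may waste revenue, while waiting may force a large correction into a short period.

Anonymous (2026) studies this fairness requirement in pricing experiments. That paper's fairness-regularized random shock design (FRSD) drives disparity to zero on every well-conditioned arrival sequence that covers all groups. Its lower bound identifies two costs: learning demand, and the price of fairness $\mathrm{PoF}_T(\tau)$ paid by the best fair path at tolerance $\tau$. It does not show that any learning policy approaches the revenue of that path. The natural improvement would be an equally fair policy with regret $\mathrm{PoF}_T(\tau)+o(T)$.

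We show that this improvement is impossible and compute the best one available. The fair path knows future contexts as well as demand, and the lack of this knowledge is a third cost. It is absent from the earlier lower-bound instances, where oracle prices are constant within groups.

Under the share, design, price-range, and tolerance conditions of Section 3, our contributions are:

1. We prove a lower bound linking regret in stationary markets to regret in changing markets. It allows known demand and requires fairness only asymptotically and in expectation.
2. We match the entire bound, including its constants, with exactly fair policies that learn demand. They keep FRSD's slope-estimation rate. After normalization, the frontier is the same curve for every instance and every number of groups.
3. We show that asymptotically fair policies that ignore the horizon, including zero-tolerance FRSD, have at least three times the minimax regret against the fair path.

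## 2 RELATED WORK

**Pricing experiments and fair pricing.** We take random shocks and the associated slope estimator from Nambiar et al. (2019) and Simchi-Levi & Wang (2023). Chen et al. (2021), Xu et al. (2023), and Cohen et al. (2025) obtain sublinear regret under other fairness requirements in stationary markets. The closest work is Anonymous (2026), which supplies our demand model, the disparity measure, and the description of the fair path by groupwise shifts.

**Long-term constraints.** Linear regret against a hindsight benchmark is a known obstacle for adversarial problems with cumulative constraints (Mannor et al., 2009; Balseiro & Gur, 2019). Braverman et al. (2026) obtain tight regret orders by restricting comparators to stay near a spending schedule. For budgeted allocation, Balseiro et al. (2023) give one algorithm with sublinear stochastic regret and an asymptotically optimal adversarial competitive ratio. Mirrokni et al. (2012) show that stochastic and adversarial guarantees conflict in weighted matching. Thus neither linear regret nor the possibility of a conflict is new. Our contribution is the exact frontier. We know of no earlier determination of it, or of its minimax endpoint.

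**Techniques.** Our lower bound uses the principle that optimal quadratic smoothing produces a martingale (Hall, 1978). Closed-form minimax strategies are known for other square-loss games (Koolen et al., 2015). At $\lambda=0$, our hard distribution reduces to the coin-turning process of Engländer & Volkov (2018) with turning probability $1/n$. We pass from scalar to vector corrections through the spectral decomposition of the second-order cone (Fukushima et al., 2002).

## 3 PROBLEM SETUP

At arrival $t\le T$, the seller sees a context $x_t\in[0,1]^d$ and a label $g_t$ from a finite set $G$ with $|G|\ge2$. It posts $p_t$ in a compact interval $I$ and observes
$$D_t=bp_t+\theta^\top x_t+\eta_{g_t}+\varepsilon_t .$$
Here $c=-b>0$ and $\theta\ne0$, and the intercept is absorbed in $\eta$. The noise is i.i.d., bounded, and centered. The labels form a fixed sequence whose counts satisfy
$$N_g(n)=\pi_gn+O(n^{2/3}),\qquad \pi_g>0. \tag{1}$$
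This holds for periodic labels and almost surely for i.i.d. labels.

The revenue-maximizing (oracle) price is $o_t=m_{g_t}+r\,a(x_t)$, where
$$m_g=\frac{\theta^\top\mathbf 1/2+\eta_g}{2c},\qquad r=\frac{\|\theta\|_1}{4c},\qquad a(x)=\frac{\theta^\top(2x-\mathbf 1)}{\|\theta\|_1}\in[-1,1].$$
Posting $p$ instead loses $c(p-o_t)^2$ in expected revenue. Let $\bar p_g$ be the average price offered to group $g$, and let $\Delta(\mathbf p)=\max_g\bar p_g-\min_g\bar p_g$. The price of fairness and the *excess regret* are
$$\mathrm{PoF}_T(\tau)=\min_{\mathbf p\in I^T:\ \Delta(\mathbf p)\le\tau}c\sum_t(p_t-o_t)^2,\qquad X_T=\mathbb E\Big[c\sum_t(p_t-o_t)^2-\mathrm{PoF}_T(\tau)\Big].$$
Thus $X_T$ is the expected revenue of the best fair path minus that of the policy.

On $\mathbb R^G$, use the inner product $\langle y,y'\rangle=\sum_g\pi_gy_gy'_g$, its norm $\|\cdot\|$, and the centering map $\Pi y=y-\langle y,\mathbf 1\rangle\mathbf 1$. Define
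$$\Gamma=\max_{y\in[-1,1]^G}\|\Pi y\|^2=\max_{S\subseteq G}4\pi(S)(1-\pi(S)),\qquad H=cr^2\Gamma=\frac{\Gamma\|\theta\|_1^2}{16|b|}. \tag{2}$$
To leading order, $HT$ is the largest zero-tolerance price of fairness that contexts can create when all group intercepts agree. Put $\beta=\max_g\sqrt{(1-\pi_g)/\pi_g}$. We make two assumptions throughout.

**(A1) Tolerance.** Either $\tau=0$, in which case we set $z=0\in\mathbb R^G$; or $\tau>0$, $G=\{1,2\}$, and $m_1-m_2\ge\tau+4r$, in which case we set $z=\tau(\pi_2,-\pi_1)$.

**(A2) Price range.** The interval $I$ contains all oracle prices and all prices within $(1+2\beta)r+\tau+1$ of $\langle m,\mathbf 1\rangle$.

The vector $z$ records the permitted offsets between group averages. We write $h=\Pi m-z$ for the correction required by the intercepts alone.

An *environment* specifies, for each $T$, a law for $(x_1,\dots,x_T)$ that is independent of the noise and of the seller's randomization. The seller does not know the environment. Let $\phi_t$ stack $x_t$ and the group indicators, and let $V_n=\mathrm{Id}+\sum_{t\le n}\phi_t\phi_t^\top$. An environment is *regular* if, for some $\kappa>0$,
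$$\lim_{n_0\to\infty}\ \sup_T\ \Pr\{\lambda_{\min}(V_n)<\kappa n\text{ for some }n_0\le n\le T\}=0. \tag{3}$$
This includes every deterministic sequence that satisfies the pathwise design condition of Anonymous (2026). An environment is *stationary* if contexts are independent and $x_t\sim P_{g_t}$, for fixed laws $P_g$ with nonsingular covariances. Stationary environments are regular (Lemma 2).

A policy, which may depend on $T$, is *asymptotically fair* if $\mathbb E(\Delta(\mathbf p)-\tau)^+\to0$ in every regular environment. For fixed demand parameters, we evaluate it by
$$s=\sup_{\text{stationary}}\ \limsup_{T\to\infty}\frac{X_T}{HT},\qquad v=\sup_{\text{regular}}\ \limsup_{T\to\infty}\frac{X_T}{HT}.$$

## 4 GRADUAL SETTLEMENT: DESIGN AND ANALYSIS

Our policy cancels part of the accumulated imbalance and leaves the rest open to reversal. The part it cancels depends on the elapsed time, the size of the imbalance, and a parameter $\lambda\in[0,1]$.

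Let $y_1,\dots,y_M$ lie in the unit ball of a Euclidean space. They will represent imbalances in $M$ blocks of arrivals. In rescaled time $t\in[0,1]$, let $A(t)$ start at zero and have derivative $y_j$ on $((j-1)/M,\,j/M)$. With $\mathrm{Proj}$ denoting clipping to an interval, define
$$f(t)=\mathrm{Proj}(2t,[\lambda,2-\lambda]),\qquad t_\pm=\frac{t\pm\|A(t)\|}{2},\qquad U(t)=\frac{A(t)}{\|A(t)\|}\int_{t_-}^{t_+}f, \tag{4}$$
and set $U(t)=0$ when $A(t)=0$. The corrections are
$$u_j=M\{U(j/M)-U((j-1)/M)\}. \tag{5}$$
Each $u_j$ depends only on $y_1,\dots,y_j$. At $\lambda=1$ we have $U=A$, so imbalances are canceled at once. At $\lambda=0$ we have $U(t)=tA(t)$, so the fraction canceled equals the fraction of time elapsed.

Algorithm 1 applies this rule to estimated demand. It knows $T$, $\pi$, $\tau$, and a compact set $\Theta$ containing $(b,\theta,\eta)$. Every member of $\Theta$ has $b<0$ and $\theta\neq0$ and satisfies (A1)–(A2). Fix $\alpha\in(0,1/4]$, and let $\zeta_t=\pm t^{-\alpha}$ have independent fair signs. Set
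$$B=\lfloor T^{5/6}\rfloor,\qquad M=\lfloor(T-T^{1-\alpha/2})/B\rfloor-1 .$$
The first $(M+1)B$ arrivals form blocks $0,\dots,M$ of length $B$.

**Algorithm 1: Gradual settlement**

1. *Learn.* In block 0, post the midpoint of $I$ plus $\zeta_t$. Compute
$$\tilde b=\frac{\sum_{t\le B}\zeta_tD_t}{\sum_{t\le B}\zeta_t^2},\qquad(\tilde\theta,\tilde\eta)=V_B^{-1}\sum_{t\le B}\phi_t(D_t-\tilde bp_t).$$
Choose a nearest point of $\Theta$. Hats denote quantities computed from this point. Set $u_0=0$.
2. *Correct.* In block $j=1,\dots,M$, post
$$p_t=\hat o_t-\big(\hat h+\hat r\sqrt\Gamma\,u_{j-1}\big)_{g_t}+\zeta_t. \tag{6}$$
After the block, let $\bar a_j\in[-1,1]^G$ collect its group averages of $\hat a(x_t)$. Set $y_j=\Pi\bar a_j/\sqrt\Gamma$ and compute $u_j$ from (5).
3. *Settle.* Set the targets $p^\circ_g=\langle\hat m,\mathbf 1\rangle+z_g+\hat rM^{-1}\sum_j\langle\bar a_j,\mathbf 1\rangle$. At each remaining arrival from group $g$, post $p_g^\circ-\mathrm{Proj}(C_g,[-1,1])$. The balance $C_g$ is the sum of $p_i-p^\circ_g$ over all earlier offers to that group.
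4. *Report* the slope estimate $b^\dagger=\sum\zeta_tD_t/\sum\zeta_t^2$, summing over blocks $0,\dots,M$.

### 4.1 Price correction

A seller with hindsight would spread the total correction evenly over time. The additional cost of acting online is therefore the variance
$$L=\frac1M\sum_{j=1}^M\|u_j-\bar u\|^2,\qquad \bar u=\frac1M\sum_{j=1}^Mu_j .$$
Define
$$s_\lambda=\frac{(1-\lambda)^2(1+2\lambda)}3,\qquad v_\lambda=s_\lambda+\lambda^2=\frac{1+2\lambda^3}3. \tag{7}$$

**Proposition 1 (Correction rule).** *In every dimension, and for all inputs in the unit ball, the rule (4)–(5) has these properties.*

*(a) $\sum_ju_j=\sum_jy_j$ and $\|u_j\|\le2$.*

*(b) $L\le v_\lambda$.*

*(c) If all inputs are equal, then $L\le s_\lambda$.*

*(d) Replacing the inputs by $y'_j$ in the unit ball changes $L$ by at most $8\sum_j\|y_j-y_j'\|$.*

With three or more groups, the imbalance can rotate as well as reverse. Part (b) shows that rotation gives an adversary no further advantage. This is why the frontier does not depend on the number of groups.

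### 4.2 Fairness, estimation, and regret

**Theorem 1 (Attainable guarantees).** *Assume (1), and let $\Theta$ be as above. For every $\lambda\in[0,1]$ and every true parameter in $\Theta$, Algorithm 1 satisfies the following.*

*(a) For all sufficiently large $T$, its prices lie in $I$ and $\Delta(\mathbf p)\le\tau$, for every realization of contexts, noise, and shocks.*

*(b) $\mathbb E(b^\dagger-b)^2=O(T^{-(1-2\alpha)})$.*

*(c) $s\le s_\lambda$ and $v\le v_\lambda$.*

The normalization in (c) uses the true instance's $H$, which the algorithm does not know.

### 4.3 Regret lower bound

**Theorem 2 (Regret lower bound).** *Fix demand parameters and labels satisfying (1), (A1), and (A2). Every asymptotically fair policy satisfies*
$$\lambda s+(1-\lambda)v\ \ge\ \frac{1-\lambda^3}{3}\qquad\text{for all }\lambda\in[0,1]. \tag{8}$$
*The policy may be randomized and may know the demand parameters, the horizon, and all labels in advance.*

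The proof uses a market that switches at random between two opposite context profiles. We choose the switching probabilities so that the scalar version of our correction is a martingale. The market then turns out to remain stationary with probability exactly $\lambda$.

Since $\lambda s_\lambda+(1-\lambda)v_\lambda=(1-\lambda^3)/3$, the two theorems match.

**Corollary 1 (Exact frontier).** *Under the assumptions of Theorem 2, an asymptotically fair policy with $s\le s'$ and $v\le v'$ exists if and only if $(s',v')$ satisfies (8). The Pareto frontier is $\{(s_\lambda,v_\lambda):0\le\lambda\le1\}$. In particular:*

- *the smallest possible $v$ is $1/3$, and attaining it forces $s=1/3$;*
- *among policies with $s=0$, the smallest possible $v$ is $1$.*

Any improvement on $v=1$ requires knowing when the experiment ends.

**Proposition 2 (Unknown horizon).** *Under the assumptions of Theorem 2, an asymptotically fair policy whose pricing rule does not depend on $T$ has $v\ge1$. This applies to FRSD at $\tau=0$ with a fixed positive fairness weight and shock exponent in $(0,1/4]$.*

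## 5 A WORKED INSTANCE

The bounded linear model in Appendix B.8 of Anonymous (2026) has $c=0.12$, $r=1$, $m=(8.5,9.75)$, $\pi=(0.52,0.48)$, and $I=[4,14]$. At $\tau=0$ it satisfies our assumptions, with $H\approx0.120$. The table evaluates (7) for this model; it does not report a simulation.

| $\lambda$ | $s_\lambda$ | $v_\lambda$ | Stationary excess per arrival, $s_\lambda H$ | Worst-case excess per arrival, $v_\lambda H$ |
|---|---|---|---|---|
| $0$ | $1/3$ | $1/3$ | 0.040 | 0.040 |
| $1/2$ | $1/6$ | $5/12$ | 0.020 | 0.050 |
| $1$ | $0$ | $1$ | 0 | 0.120 |

With the uniform contexts used there, the price of fairness is about $0.047$ per arrival. The minimax cost of not knowing future contexts is almost as large.

## 6 DISCUSSION

The parameter $\lambda$ acts as a degree of confidence in stationarity. It is the weight on $s$ in (8), the probability that the hard market never changes, and the fraction of an initial imbalance that the optimal rule cancels at once. Testing for stationarity cannot remove the trade-off, because a changing market is identical to a stationary one until its first switch.

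Our results concern the coefficient of $T$, and we have not optimized the sublinear terms. We do not determine the frontier for positive tolerances outside (A1), for price intervals narrower than (A2), or for drifting group shares.

## 7 CONCLUSION

Under our assumptions, terminal fairness has a cost beyond demand learning and the hindsight price of fairness. Its minimax value is $HT/3$ to leading order. The curve (7) gives the exact increase in worst-case regret needed to do better in stationary markets. A seller who knows the horizon and the shares can reach every point of this curve while learning demand and ending exactly fair.

## A PROOFS

We first record facts about the benchmark and the design. We then prove the statements of Section 4 in order.

### A.1 Preliminaries

Call $e\in\mathbb R^G$ *centered* if $\langle e,\mathbf 1\rangle=0$. Cauchy–Schwarz against the centered indicator of group $g$ gives
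$$|e_g|\le\beta\|e\|\qquad\text{for centered }e. \tag{9}$$
Call $e$ *admissible* if it is centered and, in the case $\tau>0$, also satisfies $e_1\ge e_2$. Let $\nu\in\mathbb R^G$ collect the group averages of $o_1,\dots,o_T$.

**Lemma 1 (Benchmark and multipliers).** *Uniformly over contexts, price paths in $I^T$, and admissible $e$ in a bounded set,*
$$\mathrm{PoF}_T(\tau)=cT\|\Pi\nu-z\|^2+o(T), \tag{10}$$
$$\frac1T\sum_te_{g_t}(o_t-p_t)\ \ge\ \langle e,\Pi\nu-z\rangle-\|e\|(\Delta(\mathbf p)-\tau)^+-o(1). \tag{11}$$

*Proof.* For (10), we follow Proposition 13 of Anonymous (2026). By Jensen's inequality, a path with group means $\bar p$ costs at least $c\sum_gN_g(T)(\nu_g-\bar p_g)^2$. Equality holds when each group's oracle prices are shifted by a constant.

At $\tau=0$, the best fair means all equal the overall oracle mean. At $\tau>0$, we have $\nu_1-\nu_2\ge\tau+2r$, so the best fair means have gap $\tau$ and preserve the overall mean. In both cases, (1) gives $\nu-\bar p=\Pi\nu-z+o(1)$.

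Write $\nu=m+r\bar a$ with $\bar a\in[-1,1]^G$. The shifted prices are
$$\langle m,\mathbf 1\rangle+z_{g_t}+r\{a(x_t)-(\Pi\bar a)_{g_t}\}+o(1).$$
They lie in $I$ for large $T$ by (9), (A2), and $\Gamma\le1$. This proves (10).

The left side of (11) equals $\langle e,\Pi\nu-\bar p\rangle+o(1)$. If $\tau=0$, then $\langle e,\bar p\rangle\le\|e\|\Delta(\mathbf p)$. If $\tau>0$, then
$$\langle e,\bar p-z\rangle=\pi_1\pi_2(e_1-e_2)(\bar p_1-\bar p_2-\tau)\le\|e\|(\Delta(\mathbf p)-\tau)^+ .\qquad\square$$

**Lemma 2 (Regularity).** *An environment is regular if its contexts are independent with covariances at least $\kappa_0\,\mathrm{Id}$, for a fixed $\kappa_0>0$.*

*Proof.* For $\theta'\in\mathbb R^d$ and $\eta'\in\mathbb R^G$,
$$\mathbb E(\theta'^\top x_t+\eta'_{g_t})^2\ge\kappa_0\|\theta'\|_2^2+(\theta'^\top\mathbb Ex_t+\eta'_{g_t})^2\ge\kappa_1\big(\|\theta'\|_2^2+\eta_{g_t}'^2\big),$$
where $\kappa_1>0$ depends only on $\kappa_0$ and $d$. Hence $\lambda_{\min}(\mathbb EV_n)\ge\kappa_1\min_gN_g(n)\ge2\kappa n$ for some $\kappa>0$ and all large $n$. Entrywise Hoeffding bounds show that $\Pr\{\|V_n-\mathbb EV_n\|_{\rm op}>\kappa n\}$ decays exponentially in $n$, uniformly in $T$. Summing over $n\ge n_0$ gives (3). $\square$

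### A.2 Proof of Proposition 1

In this subsection, $t$ denotes rescaled time. We use
$$f(t)+f(1-t)=2,\qquad\int_0^1(f-1)^2=\lambda(1-\lambda)^2+\frac{(1-\lambda)^3}3=s_\lambda. \tag{12}$$

**Terminal value and continuity.** At $t=1$, the interval $[t_-,t_+]$ is symmetric about $1/2$. By (12), the integral in (4) equals its length $\|A(1)\|$. Thus $U(1)=A(1)$, which is the first claim in (a).

For fixed $t$, the map $A\mapsto U$ on the ball $\|A\|\le t$ is radial. Its radial profile vanishes at zero and has derivative in $[0,2]$, so the map is 2-Lipschitz. It is also Lipschitz in $t$. Hence $t\mapsto U(t)$ is Lipschitz.

**A trapezoid inequality.** Suppose $\rho=\|A(t)\|>0$. Write $f_\pm=f(t_\pm)$ and $\bar f=\rho^{-1}\int_{t_-}^{t_+}f$. We claim that
$$0\le\bar f\le\frac{f_++f_-}2. \tag{13}$$
To see this, decompose
$$f(x)=\lambda+2(x-\lambda/2)^+-2(x-1+\lambda/2)^+.$$
For a hinge $(x-k)^+$, the average of its values at $t_\pm$ minus its mean over $[t_-,t_+]$ equals
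$$\frac{\big(\rho^2/4-(k-t/2)^2\big)^+}{2\rho}.$$
This quantity is nonincreasing in $|k-t/2|$. Since $t,\lambda\le1$, the point $\lambda/2$ is at least as close to $t/2$ as $1-\lambda/2$ is. The added hinge therefore contributes at least as much as the subtracted one, proving (13).

**A potential bound.** Consider a time inside a block with input $y$, at which $\rho>0$. Put
$$\mathbf n=A/\rho,\qquad q=\frac{1+\langle y,\mathbf n\rangle}2,\qquad y_\perp=y-\langle y,\mathbf n\rangle\mathbf n .$$
Then $t_+'=q$, $t_-'=1-q$, $\mathbf n'=y_\perp/\rho$, and $\|y_\perp\|^2\le4q(1-q)$. Differentiating (4) gives
$$U'=\{qf_+-(1-q)f_-\}\mathbf n+\bar f\,y_\perp .$$
By orthogonality and (13),
$$\|U'\|^2\le\{qf_+-(1-q)f_-\}^2+q(1-q)(f_++f_-)^2=qf_+^2+(1-q)f_-^2. \tag{14}$$
The right side is the derivative of
$$\Psi(t)=\int_0^{t_+}f^2+\int_0^{t_-}f^2.$$
In each block, $A$ vanishes either at most once or identically. In the latter case, $U'=0$ and $\Psi'\ge0$. So $\|U'\|^2\le\Psi'\le4$ almost everywhere. This gives $\|u_j\|\le2$ and completes (a).

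**Worst-case inputs.** Let $x\in[0,1/2]$ be the terminal value of $t_-$, so that $\|\bar u\|=1-2x$. Jensen's inequality and (14) give
$$L\le\int_0^1\|U'\|^2-\|\bar u\|^2\le\ell(x):=\int_0^xf^2+\int_0^{1-x}f^2-(1-2x)^2 .$$
By (12), $\ell(0)=s_\lambda$ and
$$\ell'(x)=4(f(x)-2x)=4(\lambda-2x)^+\qquad\text{on }[0,1/2].$$
Hence $\ell(x)\le s_\lambda+\lambda^2$, proving (b).

**Constant inputs.** The case $y=0$ is immediate. Otherwise $q=(1+\|y\|)/2\ge1/2$ and $\mathbf n$ are constant, and
$$U'(t)=\{qf(qt)-(1-q)f((1-q)t)\}\mathbf n .$$
Let $\mathrm{sd}(q)$ be the standard deviation of $f(qt)$ when $t$ is uniform on $[0,1]$. The inequalities of Jensen and Minkowski give
$$\sqrt L\le q\,\mathrm{sd}(q)+(1-q)\,\mathrm{sd}(1-q).$$

The function $(f-1)^2$ has mean $s_\lambda$ on each half of $[0,1]$ and is nondecreasing on the second half. Its mean on $[0,q]$ is therefore at most $s_\lambda$, so $\mathrm{sd}(q)^2\le s_\lambda$. On $[0,1-q]$, the values of $f$ lie in $[\lambda,1]$. Thus $\mathrm{sd}(1-q)^2\le(1-\lambda)^2/4\le s_\lambda$. This proves (c).

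**Stability.** Let $\delta=\sum_j\|y_j-y_j'\|$. Replacing the inputs changes $A(t)$ by at most $\delta/M$, and hence each $u_j$ by at most $4\delta$. It therefore changes $\sqrt L$ by at most $4\delta$. Both values of $L$ are at most 1, so (d) follows. $\square$

### A.3 Proof of Theorem 1

**Feasibility and fairness.** By (1), each block contains $\pi_gB+O(T^{2/3})$ arrivals from group $g$. For large $T$, the inputs $y_j$ are thus well defined. They are centered and lie in the unit ball by (2). The corrections are centered as well, because $U$ is parallel to $A$.

The price (6) equals
$$\langle\hat m,\mathbf 1\rangle+z_{g_t}+\hat r\{\hat a(x_t)-\sqrt\Gamma\,u_{j-1,g_t}\}+\zeta_t .$$
It lies in $I$ by (9), Proposition 1(a), and (A2) for the estimated parameter. The learning and settlement prices also lie in $I$ by (A2).

Since $M=O(T^{1/6})$, replacing every block count by $\pi_gB$ changes a sum of bounded block averages by $O(T^{5/6})$. Block 0 has length $O(T^{5/6})$, and $\sum_t|\zeta_t|=O(T^{1-\alpha})$. Also, $\bar a_{j,g}=\langle\bar a_j,\mathbf 1\rangle+\sqrt\Gamma\,y_{j,g}$. The balance at the start of settlement is therefore
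$$C_g=\hat r\sqrt\Gamma\,\pi_gB\sum_{j=1}^M(y_j-u_{j-1})_g+O(T^{5/6}+T^{1-\alpha}).$$
The sum equals $u_{M,g}$ by Proposition 1(a). Hence $|C_g|=O(T^{5/6}+T^{1-\alpha})=o(T^{1-\alpha/2})$, uniformly over paths.

Group $g$ has at least $\pi_gT^{1-\alpha/2}-O(T^{2/3})$ settlement arrivals. Each reduces $|C_g|$ by one or brings it to zero, where it stays. For large $T$, all balances end at zero. Then $\bar p_g=p_g^\circ$ and $\Delta(\mathbf p)=\tau$, proving (a).

**Estimation.** Each price is fixed, apart from its shock, before the shock is drawn. Thus the variables $\zeta_tD_t-b\zeta_t^2$ are martingale differences with second moments $O(t^{-2\alpha})$. The slope estimate from the first $n$ arrivals has mean squared error $O(1/\sum_{t\le n}t^{-2\alpha})$. Taking $n=(M+1)B\sim T$ proves (b), and taking $n=B$ shows that $\tilde b$ is consistent.

With $\gamma=(\theta,\eta)$, the ridge error is
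$$\tilde\gamma-\gamma=V_B^{-1}\Big\{\sum_{t\le B}\phi_t\varepsilon_t+(b-\tilde b)\sum_{t\le B}\phi_tp_t-\gamma\Big\}.$$
The expression in braces is $o(B)$ in probability. In a regular environment, $\lambda_{\min}(V_B)\ge\kappa B$ with probability tending to one, so $\tilde\gamma$ is consistent. Moving to a nearest point of $\Theta$ at most doubles the error. Since $\Theta$ is bounded, the estimated parameter converges to the true one in $L^1$.

**Regret.** By (10), $X_T=cT\,\mathbb E\Phi+o(T)$, where
$$\Phi=\frac1T\sum_t(o_t-p_t)^2-\|\Pi\nu-z\|^2 .$$
Define $\hat\Phi$ in the same way, with the same posted prices and the estimated oracle prices. Oracle prices are bounded and Lipschitz in the parameter on $\Theta$, so $\mathbb E|\hat\Phi-\Phi|\to0$.

The learning phase, the settlement phase, the shocks, and the one-block delay each contribute $o(1)$ to $\hat\Phi$ on every path. Equation (6) and Proposition 1(a) give
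$$\frac1T\sum_t(\hat o_t-p_t)^2=\frac1M\sum_{j=1}^M\|\hat h+\hat r\sqrt\Gamma\,u_j\|^2+o(1),\qquad\Pi\hat\nu-z=\hat h+\hat r\sqrt\Gamma\,\bar u+o(1).$$
Subtracting yields $\hat\Phi=\hat r^2\Gamma L+o(1)$. Therefore
$$X_T=HT\,\mathbb EL+o(T).$$
Proposition 1(b) now gives $v\le v_\lambda$.

In a stationary environment, condition on block 0. All $y_j$ then have a common mean $y$ in the unit ball, and $\mathbb E\|y_j-y\|=O(B^{-1/2})$. Parts (c) and (d) of Proposition 1 give
$$\mathbb EL\le s_\lambda+O(MB^{-1/2})=s_\lambda+O(T^{-1/4}).$$
Thus $s\le s_\lambda$. $\square$

### A.4 Proof of Theorem 2

Here $M$ is a fixed integer, unrelated to Algorithm 1. Take an integer $1\le k_0<M/2$, set $\lambda=2k_0/M$, and define
$$f_k=\mathrm{Proj}\big((2k-1)/M,\,[\lambda,2-\lambda]\big),\qquad k=1,\dots,M.$$
Then $f_k+f_{M+1-k}=2$. For a string $\xi\in\{\pm1\}^M$, set $u_j=\xi_jf_k$ when period $j$ is the $k$th occurrence of the sign $\xi_j$.

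Draw $\xi_1$ uniformly. After $j<M$ periods, suppose the current sign has occurred $k$ times and the other sign $l=j-k$ times. Switch signs with probability
$$\frac{f_{k+1}-f_k}{f_{k+1}+f_{l+1}}\in[0,1). \tag{15}$$

**Lemma 3 (The switching process).** *The sequence $(u_j)$ is a martingale in the filtration of the signs, with $|u_j|\le2$. Its average $\bar u$ equals the average sign $\bar\xi$. The string is constant with probability $\lambda$, and*
$$\mathbb E\Big[\frac1M\sum_ju_j^2-\bar u^2\Big]=\frac{1-\lambda^3}3-\frac{1-\lambda}{3M^2}. \tag{16}$$

*Proof.* The next value is $\xi_jf_{k+1}$ without a switch and $-\xi_jf_{l+1}$ with one. By (15), its conditional mean is $\xi_jf_k=u_j$.

If the string has $n$ plus signs, then
$$\sum_ju_j=\sum_{k\le n}f_k-\sum_{k\le M-n}f_k.$$
This equals $-M$ at $n=0$ and increases by $f_{n+1}+f_{M-n}=2$ from $n$ to $n+1$. Hence $\bar u=\bar\xi$.

The probability of never switching telescopes:
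$$\prod_{k=1}^{M-1}\frac{f_k+f_1}{f_{k+1}+f_1}=\frac{2f_1}{f_M+f_1}=\lambda .$$

The quantity inside the expectation in (16) depends only on $n$. It equals
$$\ell_n=\frac1M\Big(\sum_{k\le n}f_k^2+\sum_{k\le M-n}f_k^2\Big)-\Big(\frac{2n}M-1\Big)^2 .$$
Using $f_{M+1-n}=2-f_n$, we obtain
$$\ell_n-\ell_{n-1}=\frac4M\Big(f_n-\frac{2n-1}M\Big),\qquad\ell_0=\ell_M=\frac1M\sum_k(f_k-1)^2=s_\lambda-\frac{1-\lambda}{3M^2}.$$
The first $k_0$ increments sum to $\lambda^2$, and the increments vanish for $k_0<n\le M-k_0$. So $\ell_n=\ell_0+\lambda^2$ whenever $k_0\le n\le M-k_0$.

Every nonconstant string of positive probability lies in this range. Indeed, (15) vanishes unless $k_0\le k\le M-k_0$. At the first switch, the first sign has thus occurred at least $k_0$ times, and at least $k_0$ periods remain. The second sign cannot be left before it has occurred $k_0$ times.

The expectation is therefore $\ell_0+(1-\lambda)\lambda^2$, which is (16). $\square$

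**The environments.** Choose $\sigma\in\{\pm1\}^G$ with $\|\Pi\sigma\|^2=\Gamma$, and fix $\epsilon\in(0,1)$. Let $P^\pm$ put mass $1-\epsilon$ on a vertex of the cube where $a(x)=\pm1$, and spread mass $\epsilon$ uniformly over the cube. Under $P^\pm$, the mean of $a(x)$ is $\pm(1-\epsilon)$ and the covariance of $x$ is at least $(\epsilon/12)\,\mathrm{Id}$.

Divide the horizon into $M$ consecutive periods whose lengths differ by at most one. Let $j(t)$ be the period of arrival $t$. In environment $\xi$, contexts are independent, and group $g$ has law $P^{\xi_j\sigma_g}$ in period $j$. These finitely many environments are regular by Lemma 2. The two constant strings give stationary environments.

Draw $\xi$ by (15), and let expectations include this draw. Lemma 3 gives
$$\limsup_{T\to\infty}\frac{\mathbb E_\xi X_T}{HT}\le\lambda s+(1-\lambda)v. \tag{17}$$

**The benchmark.** Define
$$w=(1-\epsilon)r\,\Pi\sigma,\qquad e_j=h+u_jw,\qquad\bar e=\frac1M\sum_je_j .$$
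Each $e_j$ is admissible. For $\tau>0$, this follows from $h_1-h_2\ge4r$, $|w_1-w_2|\le2r$, and $|u_j|\le2$. By (1), the law of large numbers, and $\bar u=\bar\xi$,
$$\Pi\nu-z\ \longrightarrow\ h+\bar\xi w=\bar e\qquad\text{in }L^2. \tag{18}$$
Thus (10) gives $\mathbb E\,\mathrm{PoF}_T(\tau)=cT\,\mathbb E\|\bar e\|^2+o(T)$.

**The policy's cost.** At every arrival,
$$(o_t-p_t)^2\ge2e_{j(t),g_t}(o_t-p_t)-e_{j(t),g_t}^2. \tag{19}$$
Given $\xi_1,\dots,\xi_{j(t)}$, the pair $(o_t,p_t)$ is independent of the later signs. Since $(e_j)$ is a martingale,
$$\mathbb E[e_{j(t),g_t}(o_t-p_t)]=\mathbb E[e_{M,g_t}(o_t-p_t)].$$
The same multiplier $e_M$ now appears at every arrival, so we can apply (11) on each path. With (18) and asymptotic fairness, this yields
$$\frac1T\sum_t\mathbb E[e_{j(t),g_t}(o_t-p_t)]\ge\mathbb E\langle e_M,\bar e\rangle-o(1)=\frac1M\sum_j\mathbb E\|e_j\|^2-o(1).$$
The last equality uses the martingale property again.

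By (1), $T^{-1}\sum_te_{j(t),g_t}^2=M^{-1}\sum_j\|e_j\|^2+o(1)$. Summing (19) and subtracting the benchmark gives
$$\frac{\mathbb E_\xi X_T}{cT}\ge\mathbb E\Big[\frac1M\sum_j\|e_j\|^2-\|\bar e\|^2\Big]-o(1)=\|w\|^2\,\mathbb E\Big[\frac1M\sum_ju_j^2-\bar u^2\Big]-o(1).$$
Since $c\|w\|^2=(1-\epsilon)^2H$, equations (16) and (17) imply
$$\lambda s+(1-\lambda)v\ge(1-\epsilon)^2\Big(\frac{1-\lambda^3}3-\frac{1-\lambda}{3M^2}\Big).$$
Let $\epsilon\to0$, and let $M\to\infty$ with $2k_0/M$ fixed. This proves (8) for rational $\lambda\in(0,1)$. Prices are bounded, so $s$ and $v$ are finite, and continuity extends (8) to $[0,1]$. $\square$

### A.5 Proof of Corollary 1

Necessity is Theorem 2. Conversely, suppose $(s',v')$ satisfies (8). The cases $\lambda=1$ and $\lambda=0$ give $s'\ge0$ and $v'\ge1/3$. We choose $\lambda$ as follows.

- If $s'\ge1/3$, take $\lambda=0$.
- If $0<s'<1/3$, choose $\lambda\in(0,1)$ with $s_\lambda=s'$. Then (8) gives $v'\ge v_\lambda$.
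- If $s'=0$, then (8) gives $v'\ge(1+\lambda+\lambda^2)/3$ for every $\lambda<1$. Hence $v'\ge1$, and we take $\lambda=1$.

In each case, Theorem 1 supplies the policy. Since $s_\lambda$ strictly decreases and $v_\lambda$ strictly increases, the pairs (7) form the Pareto frontier. $\square$

### A.6 Proof of Proposition 2

Use the construction of Appendix A.4 with two periods and $\xi=(+1,-1)$. If $\tau>0$, take $\sigma=(+1,-1)$. Then $h-w$ and $2w$ are admissible.

The pricing rule ignores $T$, so the first period has the law of a complete run in a stationary environment. Asymptotic fairness therefore applies both to that period and to the whole horizon.

Apply (19) with multiplier $h+w$ in the first period and $h-w$ in the second. This multiplier is the sum of $h-w$ over the whole horizon and $2w$ over the first period. By (11), applied to each part, its expected average product with $o_t-p_t$ is at least
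$$\langle h-w,h\rangle+\tfrac12\langle2w,h+w\rangle-o(1)=\|h\|^2+\|w\|^2-o(1).$$
Its average square is $\|h\|^2+\|w\|^2+o(1)$, and the expected benchmark cost is $cT\|h\|^2+o(T)$. Hence $X_T\ge(1-\epsilon)^2HT-o(T)$. Letting $\epsilon\to0$ gives $v\ge1$.

It remains to check that zero-tolerance FRSD qualifies. Its rule does not use $T$. For a positive fairness weight and a shock exponent in $(0,1/4]$, Theorem 3 of Anonymous (2026) gives $\mathbb E\Delta(\mathbf p)^2=O(\log(eT)/T)$. That theorem assumes a bounded model and initialization, feasible oracle prices, group coverage, and $\lambda_{\min}(V_n)\ge\kappa n$ for $n\ge n_0$. Its constant depends on the contexts only through $\kappa$ and $n_0$. Condition on the contexts, let $T\to\infty$, and then let $n_0\to\infty$ in (3). Since disparity is bounded, $\mathbb E\Delta(\mathbf p)\to0$ in every regular environment. $\square$
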